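# A Short Proof of the Sample Complexity Bound for Learning Dynamics Across Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical system observed in several environments can be modeled by one shared term plus one term per environment. The main theorem on *LEADS*, by Yin et al., shows that the sample cost of the shared term is then divided among the environments. Its proof invokes a uniform convergence theorem of Baxter, which contains all the probabilistic work. We give a self-contained proof of about half a page. It attaches to each training example and an independent copy a weight whose average over their two orderings is at most one, by an algebraic identity. The only probabilistic inequalities needed are Markov's and Jensen's, each used once. The same proof lowers the leading constant from 64 to 8, removes a side condition on the sample size, and replaces boundedness of the loss by a second moment bound.

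## 1 Introduction

Trajectories of a physical process are often recorded under several sets of conditions, or environments. The *LEADS* framework [1] fits the dynamics of environment $e$ by a sum $f+g_e$, with the same $f$ in all $m$ environments. Its theoretical basis is [1, Prop. 2]: in the number of examples needed per environment, the log-capacity of the class of $f$ carries a factor $1/m$.

The statement is simple, but its complete proof is long. Yin et al. bound the capacity of a product space and then apply [2, Theorem 4]. That theorem rests on a relative deviation metric, a double-sample lemma, a permutation argument and Hoeffding's inequality. The usual modern alternative relies on McDiarmid's inequality and Massart's lemma. Both routes need a bounded loss. We therefore ask two questions:

- ***RQ1*** Can the theorem be proved directly, without a concentration inequality?
- ***RQ2*** Does a direct proof also cover novel environments and unbounded squared errors?

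We answer both with one weight function (Sec. 2.2). It yields a single uniform inequality, from which the bounds of [1] for known and novel environments follow by substitution (Sec. 3). The use of a second sample, swaps and covers is classical. Our contribution is the weight and the short argument it allows. Sec. 4 compares it with earlier proofs, and Sup. A and B contain all the proofs.

## 2 Approach

### 2.1 Problem setting

Let $E$ be a set of $m$ environments with state space $\mathcal A$. An example is a pair $z=(x,y)\in\mathcal A\times T\mathcal A$ consisting of a state and its time derivative. Environment $e$ supplies $n$ examples $Z_{e1},\dots,Z_{en}$ with distribution $\mathcal P_e$. All $N=mn$ examples are independent, and $Z$ denotes the whole array. The loss of a function $h:\mathcal A\to T\mathcal A$ is $\ell_h(z)=\|h(x)-y\|^2$.

Fix function classes $\hat{\mathcal F}$ and $\hat{\mathcal G}$. A *learner* is a tuple $\mathbf h=(h_e)_{e\in E}$ with $h_e=f+g_e$, where $f\in\hat{\mathcal F}$ and $g_e\in\hat{\mathcal G}$. Its test error, training error and second moment are

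$$
\mathrm{er}(\mathbf h)=\frac1m\sum_{e}\int\ell_{h_e}\,\mathrm d\mathcal P_e,\qquad
\hat{\mathrm{er}}(\mathbf h)=\frac1N\sum_{e,i}\ell_{h_e}(Z_{ei}),\qquad
v(\mathbf h)=\frac1m\sum_{e}\int\ell_{h_e}^2\,\mathrm d\mathcal P_e .
$$

The theorem of [1] inherits two standing assumptions from [2].

- *The loss lies in $[0,1]$.* Some normalization is necessary (Sup. B.3). We need only the consequence $v(\mathbf h)\le1$.
- *The hypothesis family is permissible.* This condition makes suprema over learners measurable [2, App. D; 4, App. C]. We keep it, and use it only for the supremum $M$ in Sup. B.1. That supremum is automatically measurable for countable classes and for classes depending continuously on finitely many real parameters, such as linear maps and the networks of [1].

### 2.2 A weight for pairs of losses

Let $s$ be the loss on a training example and $t$ the loss on an independent copy. We want a weight that is large when $s$ is small and $t$ is large, since this indicates overfitting. Its average over the two orderings of the pair should be at most one.

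Fix $\lambda>0$ and give the training loss the factor $\exp(-\lambda s)$. If a zero loss on the copy gets the factor one, the case $s=0$ limits the factor for $t$ to $2-\exp(-\lambda t)$. We take this largest value:

$$
w(s,t)=\exp(-\lambda s)\,\bigl(2-\exp(-\lambda t)\bigr),\qquad s,t\ge0. \tag{1}
$$

This choice works for every $s$ (proof in Sup. A).

**Proposition 1 (Properties of the weight).** *On $[0,\infty)^2$:*

- *(a) $w(s,t)+w(t,s)\le2$;*
- *(b) $\log w$ is $\lambda$-Lipschitz in each variable;*
- *(c) $\log w(s,t)\ge\lambda(t-s)-\lambda^2t^2$.*

Property (a) takes the place of a concentration inequality. Property (b) lets us pass to a finite cover, and (c) relates the weight to the generalization gap.

## 3 Bounding generalization across environments

### 3.1 General case

**Definitions.** For a distribution $\mathcal P$ on examples, the pseudo-metrics of [1] are

$$
d_{[\mathcal P,\hat{\mathcal G}]}(f,f')=\int\sup_{g\in\hat{\mathcal G}}|\ell_{f+g}-\ell_{f'+g}|\,\mathrm d\mathcal P,\qquad
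d_{[\mathcal P,\hat{\mathcal F}]}(g,g')=\int\sup_{f\in\hat{\mathcal F}}|\ell_{f+g}-\ell_{f+g'}|\,\mathrm d\mathcal P .
$$

An $\eta$-cover of a class is a subset that has a point within distance $\eta$ of every member. The capacity $\mathcal C_{\hat{\mathcal G}}(\eta,\hat{\mathcal F})$ is the supremum, over all $\mathcal P$, of the least size of an $\eta$-cover of $\hat{\mathcal F}$ for the first pseudo-metric. The capacity $\mathcal C_{\hat{\mathcal F}}(\eta,\hat{\mathcal G})$ is defined in the same way from the second.

**A uniform inequality.** All our bounds come from the following one (proof in Sup. B.1).

**Proposition 2.** *Let $\lambda>0$, $0<\delta<1$, $\eta_1,\eta_2\ge0$ and $\eta=\eta_1+\eta_2$. Suppose that $K=\mathcal C_{\hat{\mathcal G}}(\eta_1,\hat{\mathcal F})\,\mathcal C_{\hat{\mathcal F}}(\eta_2,\hat{\mathcal G})^m$ is finite. With probability at least $1-\delta$, all learners with $v(\mathbf h)<\infty$ satisfy*

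$$
\mathrm{er}(\mathbf h)\le\hat{\mathrm{er}}(\mathbf h)+\lambda v(\mathbf h)+2\eta+\frac{\log(K/\delta)}{\lambda N}. \tag{2}
$$

**Sample complexity for known environments.** Choosing $\lambda$ gives the main theorem and answers *RQ1* (proof in Sup. B.2).

**Proposition 3 (Main theorem).** *Let $\varepsilon_1,\varepsilon_2\ge0$ with $\varepsilon=\varepsilon_1+\varepsilon_2>0$, and let $0<\delta<1$. Suppose that $v(\mathbf h)\le V$ for all learners, where $V>0$, and that*

$$
n\ge\frac{8V}{\varepsilon^2}\left(\frac1m\Bigl(\log\frac1\delta+\log\mathcal C_{\hat{\mathcal G}}\bigl(\tfrac{\varepsilon_1}{8},\hat{\mathcal F}\bigr)\Bigr)+\log\mathcal C_{\hat{\mathcal F}}\bigl(\tfrac{\varepsilon_2}{8},\hat{\mathcal G}\bigr)\right). \tag{3}
$$

*With probability at least $1-\delta$, all learners satisfy $\mathrm{er}(\mathbf h)\le\hat{\mathrm{er}}(\mathbf h)+\varepsilon$.*

In [1, Prop. 2], the same conclusion is obtained under the condition

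$$
n\ge\max\left\{\frac{64}{\varepsilon^2}\left(\frac1m\Bigl(\log\frac4\delta+\log\mathcal C_{\hat{\mathcal G}}\bigl(\tfrac{\varepsilon_1}{16},\hat{\mathcal F}\bigr)\Bigr)+\log\mathcal C_{\hat{\mathcal F}}\bigl(\tfrac{\varepsilon_2}{16},\hat{\mathcal G}\bigr)\right),\ \frac{16}{\varepsilon^2}\right\}. \tag{4}
$$

Capacities do not increase with the radius, so Eq. 4 implies Eq. 3 for $V=1$, and indeed for every $V\le8$. The case $\delta\ge1$ is vacuous. Hence Prop. 3 contains the theorem of [1] at full strength.

This remains true if the covers in Eq. 4 may have centers outside the classes. Picking a member of the class in each ball that meets it turns such an $r$-cover into a $2r$-cover in our sense, and the radii in Eq. 3 are twice those in Eq. 4.

**Sample complexity for novel environments.** Now fix a pre-trained $f$ and draw $n'$ fresh independent examples from a new environment $e'$. Let $\mathcal C(\eta,f+\hat{\mathcal G})$ be the capacity of $f+\hat{\mathcal G}$ for the pseudo-metrics $\int|\ell_h-\ell_{h'}|\,\mathrm d\mathcal P$. The next result completes the answer to *RQ2* (proof in Sup. B.2).

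**Proposition 4.** *Let $\varepsilon,V>0$ and $0<\delta<1$. Suppose that $\int\ell_h^2\,\mathrm d\mathcal P_{e'}\le V$ for all $h\in f+\hat{\mathcal G}$, and that*

$$
n'\ge\frac{8V}{\varepsilon^2}\log\frac{\mathcal C(\varepsilon/8,\,f+\hat{\mathcal G})}{\delta}.
$$

*With probability at least $1-\delta$, every $h\in f+\hat{\mathcal G}$ has test error on $e'$ at most its training error plus $\varepsilon$.*

By the same comparison of constants, this contains [1, Prop. 3].

### 3.2 Bounded case: a faster rate at small training error

If the loss is at most $c>0$, then $v(\mathbf h)\le c\,\mathrm{er}(\mathbf h)$. Taking $\lambda=1/(2c)$ in Eq. 2 and rearranging gives

$$
\mathrm{er}(\mathbf h)\le2\,\hat{\mathrm{er}}(\mathbf h)+4\eta+\frac{4c\log(K/\delta)}{mn}.
$$

In [2, 5], rates of this kind come from the relative deviation metric. Here they need no further argument.

## 4 Related work

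Second samples and swaps go back to Vapnik and Chervonenkis [3]. Pollard [4] and Haussler [5] developed the covering version, which Baxter [2] extended to several tasks. Our product cover is the one used in [1, 2]. These proofs compare two tail probabilities by Chebyshev's inequality, which causes the term $16/\varepsilon^2$ in Eq. 4, and then apply Hoeffding's inequality to each element of the cover. Neither step appears here. The Rademacher route [6, Ch. 26], used in recent work such as [7], bounds an expected supremum and separately proves that the supremum concentrates. Our single expectation bound does both.

Closest in structure are the exponential-moment arguments of Catoni [8] for classification and of convex symmetrization [9, Lemma 2.3.1]. From them we take the idea of integrating out the second sample by Jensen's inequality. They use the weight $\exp(\lambda(t-s))$, whose swap average exceeds one and must be controlled by a sub-Gaussian estimate. For bounded losses, a rescaling of that weight could also be inserted into Sup. B.1, giving a proof of similar length. Eq. 1 removes both the sub-Gaussian estimate and the boundedness assumption.

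Closest to our weight is an argument in Portier [10] for sets that contain no training point. Its weight is $2$ raised to the number of second-sample points in the set, and has swap average at most one. This is the limit $\lambda\to\infty$ of our product weight for losses in $\{0,1\}$. Unequal coefficients on the two samples also underlie the fast-rate information bounds of [11, 12], and products of factors normalized over the orderings of a pair are used to test exchangeability in [13]. We know of no earlier use of Eq. 1 for real-valued losses.

One-sided bounds under moment assumptions are themselves known. They have been derived from relative deviation inequalities [14], from PAC-Bayes arguments [15, App. E], and from a one-sided McDiarmid inequality [16].

## 5 Discussions

**Limitations.** The argument controls only the excess of test error over training error, as does the theorem of [1]. It also keeps the independent sampling model of that theorem, so it does not address correlated points along a trajectory. Covering at a single scale can lose logarithmic factors, as discussed in [17]. We do not revisit the existence statement of [1] or its capacity estimates for particular classes.

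**Conclusion.** The sample complexity bound for *LEADS* follows from a two-point identity, a finite cover, and the inequalities of Markov and Jensen. The benefit of sharing is visible in the size $K$ of the cover, where $f$ is chosen once and $g_e$ is chosen $m$ times.

---

# Supplemental Material

## A Proof of Proposition 1

*Proof.* With $p=\exp(-\lambda s)\le1$ and $q=\exp(-\lambda t)\le1$, part (a) is

$$
p(2-q)+q(2-p)=2-2(1-p)(1-q)\le2 .
$$

Next, $\log w(s,t)=\psi(\lambda t)-\lambda s$, where $\psi(u)=\log(2-\exp(-u))$. For $u\ge0$ we have $1\le2\exp(u)-1\le\exp(2u)$, so

$$
1\ \ge\ \psi'(u)=\frac1{2\exp(u)-1}\ \ge\ \exp(-2u)\ \ge\ 1-2u .
$$

Thus $0<\psi'\le1$, which gives (b). Integrating from $\psi(0)=0$ gives $\psi(u)\ge u-u^2$, which is (c). ∎

## B Proofs of the generalization bounds

### B.1 Proof of Proposition 2

*Proof.* For two $m\times n$ arrays of examples $z,z'$, put

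$$
W_{\mathbf h}(z,z')=\prod_{e,i}w\bigl(\ell_{h_e}(z_{ei}),\,\ell_{h_e}(z'_{ei})\bigr),\qquad M=\sup_{\mathbf h}W_{\mathbf h}.
$$

A *swap* $\sigma$ exchanges $z_{ei}$ and $z'_{ei}$ for some subset of the $N$ indices. The average of $W_{\mathbf h}(\sigma(z,z'))$ over all $2^N$ swaps is a product of $N$ factors of the form $\frac12(w(s,t)+w(t,s))$. By Prop. 1(a), this average is at most one.

*Fixed arrays.* Fix $z,z'$. Let $Q_e$ be the empirical distribution of the $2n$ points of environment $e$, and let $Q=\frac1m\sum_eQ_e$. Take a smallest $\eta_1$-cover $F$ of $\hat{\mathcal F}$ for $d_{[Q,\hat{\mathcal G}]}$ and, for each $e$, a smallest $\eta_2$-cover $G_e$ of $\hat{\mathcal G}$ for $d_{[Q_e,\hat{\mathcal F}]}$. The learners built from these covers form a set $H$ with $|H|\le K$.

Given any learner $(f+g_e)_e$, choose $\tilde f\in F$ nearest to $f$ and $\tilde g_e\in G_e$ nearest to $g_e$. Replace first $f$ by $\tilde f$, and then each $g_e$ by $\tilde g_e$. The absolute changes in the $2N$ losses add up to at most

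$$
2N\,d_{[Q,\hat{\mathcal G}]}(f,\tilde f)+2n\sum_e d_{[Q_e,\hat{\mathcal F}]}(g_e,\tilde g_e)\le2N\eta .
$$

A swap only reorders these losses. Hence Prop. 1(b) gives, for every $\sigma$ and with the same set $H$,

$$
M(\sigma(z,z'))\le\exp(2\lambda N\eta)\sum_{\mathbf h\in H}W_{\mathbf h}(\sigma(z,z')).
$$

Averaging over swaps, we obtain for all $z,z'$

$$
2^{-N}\sum_\sigma M(\sigma(z,z'))\le K\exp(2\lambda N\eta). \tag{S1}
$$

The covers do not appear in Eq. S1, so they need not be chosen measurably.

*Random arrays.* Let $Z'$ be an independent copy of $Z$, and write $\mathbb E'$ for expectation over $Z'$ alone. Every swap preserves the law of $(Z,Z')$, so Eq. S1 gives $\mathbb E\,M(Z,Z')\le K\exp(2\lambda N\eta)$. By Markov's inequality, with probability at least $1-\delta$ over $Z$,

$$
\log\mathbb E'M(Z,Z')\le2\lambda N\eta+\log(K/\delta). \tag{S2}
$$

For every $Z$ and every learner with $v(\mathbf h)<\infty$, Prop. 1(c) and Jensen's inequality give

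$$
\lambda N\bigl(\mathrm{er}(\mathbf h)-\hat{\mathrm{er}}(\mathbf h)-\lambda v(\mathbf h)\bigr)\le\mathbb E'\log W_{\mathbf h}(Z,Z')\le\log\mathbb E'M(Z,Z').
$$

Combining this with Eq. S2 and dividing by $\lambda N$ proves Eq. 2. ∎

### B.2 Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Apply Prop. 2 with $\lambda=\varepsilon/(2V)$, $\eta_1=\varepsilon_1/8$ and $\eta_2=\varepsilon_2/8$. Eq. 3 says exactly that $\log(K/\delta)\le N\varepsilon^2/(8V)$. The last three terms of Eq. 2 are therefore at most $\varepsilon/2$, $\varepsilon/4$ and $\varepsilon/4$. ∎

*Proof of Proposition 4.* Apply Prop. 3 with $E=\{e'\}$, $\hat{\mathcal F}=\{f\}$, $\varepsilon_1=0$ and $\varepsilon_2=\varepsilon$. The two capacities in Eq. 3 are then $1$ and $\mathcal C(\varepsilon/8,f+\hat{\mathcal G})$. ∎

### B.3 A normalization of the loss is necessary

The statement of [1, Prop. 2] leaves the range of the loss implicit. The following example shows that Eq. 4 alone does not suffice.

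Take $m=1$ and $\hat{\mathcal F}=\hat{\mathcal G}=\{0\}$, so that both capacities equal one. Fix $\varepsilon>0$, $0<\delta<1/2$ and an odd $n$ satisfying Eq. 4. On the closed unit disc, consider the rotation $\mathrm dx/\mathrm dt=\rho\,(-x_2,x_1)$, started at $(0,0)$ or at $(1,0)$ with equal probability.

The loss of the only learner is $0$ or $\rho^2$, each with probability $1/2$. Since $n$ is odd, with probability $1/2$ at most $(n-1)/2$ examples have nonzero loss. On that event $\mathrm{er}-\hat{\mathrm{er}}\ge\rho^2/(2n)$, which exceeds $\varepsilon$ once $\rho^2>2n\varepsilon$.
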